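# STRING-AVERAGING WITH VARIABLE WEIGHTS IN THE INCONSISTENT CASE: RECURRENT CONTROLS AND AN EXACT CONVERGENCE CRITERION FOR BOUNDED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor and Tom proved that bounded sequences generated by the string-averaging projection algorithm in $R^n$ converge, even for inconsistent problems, when the strings and weights are fixed. We let the weights on a finite list of strings vary and vanish. We show that their theorem remains valid, for all strings and all closed convex sets, if and only if the Hellinger distances from the weights to some fixed weight vector are square summable. More generally, suppose that the Hellinger distances to a recurrent sequence of weights are square summable and that one generated sequence is bounded. Then every generated sequence converges after subtraction of one common recurrent sequence. This covers periodic, almost periodic and, almost surely, stationary random weights.

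**Keywords:** Projection methods; convex feasibility; dynamic string-averaging; inconsistent feasibility problem; Hellinger distance; recurrence

## 1 INTRODUCTION

This paper concerns projection algorithms whose structure changes from one iteration to the next. Given nonempty closed convex sets $C_1,\dots,C_m$ in $V=R^n$, the **convex feasibility problem** asks for a point common to all of them. It is called **inconsistent** when there is no such point. The **string-averaging** algorithm of Censor, Elfving and Herman [9] projects the current point successively along each of several strings of sets and takes a weighted average of the end points.

Censor and Tom [10, Theorem 5.2] proved, without assuming consistency, that if one sequence generated with fixed strings and fixed positive weights is bounded, then all of them converge. In the consistent case there is much more freedom, as shown by the variable blocks of Aharoni and Censor [1] and the dynamic strings of Censor and Zaslavski [11]. For inconsistent problems, variable blocks can make the iterates jump between disjoint sets [10, Section 3.2]. We ask how much variation is compatible with convergence, and what takes the place of convergence when the variation persists.

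Several partial answers are available. Any fixed arrangement of compositions and averages of projections, including the general scheme proposed in [10], is covered by the theory of strongly nonexpansive and averaged operators; see Bruck and Reich [8] and Combettes [12]. That theory tolerates summable errors [12, 21], so it applies to weights with $\sum_k\|\omega^k-\omega\|<\infty$. For arbitrary controls, boundedness was proved by Bauschke and Tung [7] for successive projections onto polyhedra, and by Reem and Censor [20] for dynamic string-averaging with affine sets. Barshad and Censor [5] study superiorization of dynamic string-averaging in the inconsistent case. Hermer, Luke and Sturm [16] obtain convergence in distribution for independent, identically distributed choices of averaged operators when an invariant measure exists.

We prove two results. Both concern a finite list of strings and variable weight vectors $\omega^k$, whose components may vanish.

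First, we find all weight sequences for which the theorem of Censor and Tom holds. Boundedness implies convergence, for all strings and all sets, if and only if

$$\sum_{k}\sum_{t}\left(\sqrt{\omega^k_t}-\sqrt{\omega_t}\right)^2<\infty\quad\text{for some weight vector }\omega \tag{1}$$

(Theorem 5.4). For example, if the weights approach a positive limit at the exact rate $k^{-p}$, the condition is $p>1/2$, whereas the summable-error theory needs $p>1$. Whenever (1) fails, there is a divergent example with three compact convex sets in $R^3$.

Second, we treat weights that do not converge. Suppose that (1) holds with $\omega$ replaced by a **recurrent** sequence $\rho^k$, that is, one whose initial segments reappear infinitely often to any prescribed accuracy. If one generated sequence is bounded, then there is a single recurrent sequence $\{z^k\}$ such that $x^k-z^k$ converges for every starting point (Theorem 5.1). No bound on the return times and no lower bound on the weights is required. The case $\omega^k=\rho^k=\omega$ is [10, Theorem 5.2]. We show that the assumption on the weights cannot be omitted here, but we do not claim that it is necessary. For a single operator, convergence of differences of orbits was studied by Bauschke, Dao and Moursi [6].

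Our main tool is an inequality showing that a change of weights increases squared distances only to second order. Related integrability conditions for nonautonomous subgradient and monotone flows appear in Baillon and Cominetti [4] and in Attouch, Cabot and Czarnecki [2]. Our argument uses no objective function, since in general none is available for strings [3]. The passage to limit maps along return times is a classical method for contractive and almost periodic evolutions; see Dafermos and Slemrod [14] and Levitan and Zhikov [18]. The geometry of Lemma 4.5, two parallel segments and a convex body, follows the counterexample of Cominetti, Roshchina and Williamson [13] to De Pierro's conjecture. The series in (1) is the one in Kakutani's theorem on product measures [17], although we do not use that theorem.

Sections 2 and 3 fix the notation and describe the algorithm. Section 4 contains the tools, and Section 5 the main theorems and an example.

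## 2 PRELIMINARIES

Let $P_C$ denote the orthogonal projection onto a nonempty closed convex set $C\subseteq V$. We use the following standard facts.

**Proposition 2.1** The operator $P_C$ is nonexpansive, and for $x\in V$ and $c\in C$,

$$\langle x-P_C(x),\,c-P_C(x)\rangle\le 0, \tag{2}$$

$$\|P_C(x)-c\|^2\le\|x-c\|^2-\|x-P_C(x)\|^2. \tag{3}$$

For compact sets $C$, with the Hausdorff metric, $P_C(x)$ is jointly continuous in $(C,x)$.

**Definition 2.2** The set of **weight vectors** is $W:=\{\omega\in R^S\mid \omega_t\ge0,\ \sum_t\omega_t=1\}$. The **Hellinger distance** $H$ on $W$ is given by

$$H(\omega,\rho)^2:=\sum_{t=1}^S\left(\sqrt{\omega_t}-\sqrt{\rho_t}\right)^2 .$$

Thus (1) says that $\sum_kH(\omega^k,\omega)^2<\infty$. For a given $\omega$ this is equivalent to

$$\sum_k(\omega^k_t-\omega_t)^2<\infty\ \text{ if }\omega_t>0,\qquad \sum_k\omega^k_t<\infty\ \text{ if }\omega_t=0. \tag{4}$$

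**Definition 2.3** A sequence of vectors $\{\rho^k\}_{k\ge0}$ is **recurrent** if there are integers $k_j\to\infty$ such that $\lim_{j\to\infty}\rho^{k+k_j}=\rho^k$ for every $k\ge0$. Any such $\{k_j\}$ is a **return sequence**.

Periodic and almost periodic sequences are recurrent, and so is every tail of a recurrent sequence. A sequence with finitely many values is recurrent exactly when each of its initial segments occurs in it infinitely often.

## 3 PROJECTION ALGORITHMS

### 3.1 String-Averaging with Variable Weights

Write $P_i:=P_{C_i}$. A **string** is a nonempty finite sequence $I_t=(i^t_1,\dots,i^t_{\gamma_t})$ of indices from $\{1,\dots,m\}$. We fix a list of strings $I_1,\dots,I_S$, not necessarily distinct, and put $L:=\max_t\gamma_t$. Define

$$T_t:=P_{i^t_{\gamma_t}}\cdots P_{i^t_2}P_{i^t_1},\qquad A_\omega:=\sum_{t=1}^S\omega_tT_t\quad(\omega\in W).$$

**Algorithm 3.1 (String-Averaging with Variable Weights).**

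**Initialization:** Choose $x^0\in V$ and a sequence $\{\omega^k\}_{k\ge0}\subseteq W$.

**Iterative Step:** From $x^k$ obtain

$$x^{k+1}=A_{\omega^k}(x^k). \tag{5}$$

We call $\{x^k\}$ an **orbit** of $\{\omega^k\}$. Each $A_\omega$ is nonexpansive, so the distance between two orbits of the same weights is nonincreasing. In particular, if one orbit is bounded then all are.

### 3.2 Special Cases

Constant positive weights give the algorithm of [9, 10]. The strings $I_t=(t)$ give the unrelaxed block-iterative projections (BIP) method of [1] with variable blocks. Listing all strings of length at most $L$ gives dynamic string-averaging [11], since a string is switched off by a zero weight. Finally, weights of period $B$ give the general scheme of [10, Algorithm 3.3] with $B$ blocks of strings. One iteration of that scheme consists of $B$ steps of (5).

## 4 TOOLS FOR THE CONVERGENCE ANALYSIS

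We first compare orbits of different weight sequences and then analyze recurrent weights. The last subsection constructs the divergent orbits needed for the necessity of (1).

### 4.1 The Effect of a Change of Weights

Projecting a point $z$ successively along a string produces a polygonal path from $z$ to $T_t(z)$. Let $M(z)$ be the largest of the lengths of these $S$ paths. The function $M$ is bounded on bounded sets.

**Lemma 4.1** For all $x,z\in V$ and $\omega,\rho\in W$,

$$\|A_\omega(x)-A_\omega(z)\|^2\le\|x-z\|^2-\frac1L\|A_\omega(x)-A_\omega(z)-(x-z)\|^2, \tag{6}$$

$$\|A_\omega(x)-A_\rho(z)\|^2\le\|x-z\|^2+4M(z)\big((4L+1)M(z)+\|x-z\|\big)H(\omega,\rho)^2. \tag{7}$$

Inequality (6) is the known averagedness of $A_\omega$. The point of (7) is that it has no term of first order in $H$.

**Proof.** Put $d:=x-z$, $M:=M(z)$ and $H:=H(\omega,\rho)$. Fix $t$, and let $x=x_0,x_1,\dots,x_{\gamma_t}$ and $z=z_0,z_1,\dots,z_{\gamma_t}$ be the successive projections along $I_t$. Write $d_j:=x_j-z_j$ and $r_j:=z_{j-1}-z_j$. By (2),

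$$\langle x_{j-1}-x_j,d_j\rangle\ge0,\qquad\langle r_j,d_j\rangle\le0 .$$

Since $d_{j-1}-d_j=(x_{j-1}-x_j)-r_j$, it follows that

$$\|d_{j-1}\|^2-\|d_j\|^2\ge\|d_{j-1}-d_j\|^2-2\langle r_j,d_j\rangle .$$

Define

$$b_t:=-\sum_j\langle r_j,d_j\rangle\ge0,\qquad e_t:=\max_j\|d_j-d\|\le2\|d\|.$$

Summing over $j$ and using $e_t^2\le L\sum_j\|d_{j-1}-d_j\|^2$, we get

$$\|T_t(x)-T_t(z)\|^2\le\|d\|^2-e_t^2/L-2b_t. \tag{8}$$

The vector $v_t:=T_t(z)-z=-\sum_jr_j$ satisfies

$$\|v_t\|\le M,\qquad|\langle v_t,d\rangle-b_t|=\Big|\sum_j\langle r_j,d_j-d\rangle\Big|\le Me_t. \tag{9}$$

Let $u:=A_\omega(x)-A_\omega(z)$ and $e:=(\sum_t\omega_te_t^2)^{1/2}$. Convexity and (8) give

$$\|u\|^2\le\|d\|^2-e^2/L-2\sum_t\omega_tb_t,\qquad\|u-d\|\le e, \tag{10}$$

which proves (6).

Now put $\delta_t:=\omega_t-\rho_t$ and $\theta_t:=|\sqrt{\omega_t}-\sqrt{\rho_t}|$. Then

$$|\delta_t|=\theta_t(\sqrt{\omega_t}+\sqrt{\rho_t})\le2\theta_t\sqrt{\omega_t}+\theta_t^2 ,$$

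and the Cauchy–Schwarz inequality yields

$$\sum_t|\delta_t|\le2H,\qquad\sum_t|\delta_t|e_t\le2He+2\|d\|H^2 .$$

Because $\sum_t\delta_t=0$, we have $v:=A_\omega(z)-A_\rho(z)=\sum_t\delta_tv_t$. Hence, by (9),

$$\|v\|\le2MH,\qquad\langle d,v\rangle\le\sum_t\delta_tb_t+2MHe+2M\|d\|H^2 .$$

Combining these estimates with (10), we obtain

$$\begin{aligned}\|u+v\|^2&=\|u\|^2+2\langle u-d,v\rangle+2\langle d,v\rangle+\|v\|^2\\&\le\|d\|^2-2\sum_t\rho_tb_t+\left(8MHe-e^2/L\right)+4M\|d\|H^2+4M^2H^2 .\end{aligned}$$

Since $b_t\ge0$ and $8MHe-e^2/L\le16LM^2H^2$, inequality (7) follows. ■

The next proposition says that, under a summability condition, bounded orbits of one weight sequence are almost-orbits of the other, in the terminology of Miyadera and Kobayasi [19].

**Proposition 4.2** Suppose that $\sum_kH(\omega^k,\rho^k)^2<\infty$. Then the orbits of $\{\omega^k\}$ are bounded if and only if those of $\{\rho^k\}$ are. In that case, let $\{x^k\}$ be an orbit of $\{\omega^k\}$, and define $z^{K,K}:=x^K$ and $z^{K,k+1}:=A_{\rho^k}(z^{K,k})$ for $k\ge K$. Then

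$$\lim_{K\to\infty}\ \sup_{k\ge K}\|x^k-z^{K,k}\|=0. \tag{11}$$

**Proof.** Write $H_k:=H(\omega^k,\rho^k)$. Let $\{z^k\}$ be a bounded orbit of $\{\rho^k\}$ and $\{x^k\}$ any orbit of $\{\omega^k\}$. By (7) there is a constant $c$ such that

$$1+\|x^{k+1}-z^{k+1}\|^2\le(1+cH_k^2)\left(1+\|x^k-z^k\|^2\right).$$

Thus $\{x^k\}$ is bounded. The converse follows by symmetry.

By nonexpansivity, $\|z^{K,k}-z^k\|\le\|x^K-z^K\|$, so all the points $z^{K,k}$ lie in one bounded set. Apply (7) to $x^l$ and $z^{K,l}$ and sum over $K\le l<k$. This gives

$$\|x^k-z^{K,k}\|^2\le c'\sum_{l\ge K}H_l^2,$$

with $c'$ independent of $K$ and $k$. ■

### 4.2 Orbits of Recurrent Weights

**Proposition 4.3** Let $\{\rho^k\}\subseteq W$ be recurrent and have a bounded orbit. Then it has an orbit $\{z^k\}$ and a return sequence $\{k_j\}$ such that

(i) $\lim_{j\to\infty}z^{k+k_j}=z^k$ for every $k$, and

(ii) $x^k-z^k$ converges for every orbit $\{x^k\}$ of $\{\rho^k\}$.

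If $\{\rho^k\}$ has period $B$, then $\{z^k\}$ can be chosen with period $B$.

**Proof.** Let $F_0$ be the identity and $F_k:=A_{\rho^{k-1}}\cdots A_{\rho^0}$. The map $(\omega,x)\mapsto A_\omega(x)$ is continuous. Therefore, for any return sequence $\{l_i\}$,

$$F_{l_i}(x)\to\bar x\quad\Longrightarrow\quad F_{k+l_i}(x)\to F_k(\bar x)\ \text{ for every }k. \tag{12}$$

The maps $F_k$ are nonexpansive and pointwise bounded. By the Arzelà–Ascoli theorem there is a return sequence $\{k_j\}$ along which they converge pointwise to a map $G$. In the periodic case we take the $k_j$ among the multiples of $B$.

Fix $x,y\in V$, and let $\lambda$ be the limit of the nonincreasing sequence $\|F_k(x)-F_k(y)\|$. By (12), $\|F_kG(x)-F_kG(y)\|=\lambda$ for every $k\ge0$. Inequality (6) then forces

$$F_kG(x)-F_kG(y)=G(x)-G(y)\quad\text{for every }k\ge0. \tag{13}$$

Letting $k=k_j\to\infty$, we find a vector $v$ such that $G^2(x)=G(x)+v$ for all $x$.

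We claim that $v=0$. Let $X$ be the bounded set of all limits of $F_l(0)$ along return sequences. It contains $G(0)$. Suppose that $F_{l_i}(0)\to\bar x$ along a return sequence $\{l_i\}$. For each $j$, use (12) to choose $i=i(j)$ so large that

$$\|F_{k_j+l_i}(0)-F_{k_j}(\bar x)\|\le1/j,\qquad\|\rho^{k+k_j+l_i}-\rho^{k+k_j}\|\le1/j\quad(0\le k\le j).$$

Then $\{k_j+l_{i(j)}\}$ is a return sequence, and it shows that $G(\bar x)\in X$. Consequently $G^p(0)=G(0)+(p-1)v$ belongs to $X$ for all $p\ge1$. Hence $v=0$ and $G^2=G$.

Put $z^k:=F_kG(0)$. Since $F_{k_j}G(0)\to G^2(0)=G(0)$, assertion (i) follows from (12). For any $x$, the nonincreasing sequence $\|F_k(x)-F_kG(x)\|$ tends to $\|G(x)-G^2(x)\|=0$ along $\{k_j\}$, and so it tends to zero. Together with (13), this gives

$$F_k(x)-z^k\to G(x)-G(0),$$

which is (ii).

In the periodic case $G$ is a limit of powers of $F_B$, so $z^B=F_BG(0)=GF_B(0)$ lies in the range of $G$. By (13), $z^{k+B}-z^k=z^B-z^0$ for all $k$. Boundedness forces $z^B=z^0$. ■

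### 4.3 Divergent Orbits in Three Dimensions

Write the points of $R^3$ as $x=(a,y,h)$. Let $\mathcal G$ be the set of continuous convex functions $g:[-1,1]^2\to[0,1]$ with $g(0,y)=0$ for all $y$. With the uniform metric, $\mathcal G$ is complete. We use the compact convex sets

$$K_g:=\{(a,y,h)\mid(a,y)\in[-1,1]^2,\ g(a,y)\le h\le1\},$$

$$Y(b,c):=\{b\}\times[-1,1]\times\{c\},\qquad N:=[-1,1]^2\times\{0\},$$

and write $P_g:=P_{K_g}$. Consider the following four iterations. In each of them $x^0=0$ and all coefficients are nonnegative:

$$x^{k+1}=\big((1-w_k)P_{Y(-w,-1)}P_g+w_kP_{Y(1-w,-1)}\big)(x^k), \tag{14}$$

$$x^{k+1}=\big(p_kP_g+q_kP_{Y(-r,-1)}+r_kP_{Y(q,-1)}\big)(x^k)+(1-p_k-q_k-r_k)x^k, \tag{15}$$

$$x^{k+1}=\big((1-\varepsilon_k)P_NP_g+\varepsilon_kP_{Y(2,0)}\big)(x^k), \tag{16}$$

$$x^{k+1}=\big(p_kP_g+q_kP_N+\varepsilon_kP_{Y(2,0)}\big)(x^k)+(1-p_k-q_k-\varepsilon_k)x^k. \tag{17}$$

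We assume that $w_k\to w\in(0,1)$, that $p_k,q_k,r_k$ have positive limits $p,q,r$, and that $\varepsilon_k\to0$. All iterates $x^k=(a^k,y^k,h^k)$ lie in $[-2,2]\times[-1,1]^2$.

**Lemma 4.4** Fix one of the iterations (14)–(17). If $\limsup_ky^k=1$ for a dense set of $g\in\mathcal G$, then $\{x^k\}$ diverges for some $g\in\mathcal G$.

**Proof.** Each $y^k$ depends continuously on $g$. Thus, for every $l$, the set of $g$ for which $y^k>1/2$ for some $k\ge l$ is open and dense. The reflection $y\mapsto-y$ acts isometrically on $\mathcal G$ and preserves the other sets and $x^0$. Hence the same is true with $y^k<-1/2$. By Baire's theorem, some $g$ belongs to all these open sets. ■

**Lemma 4.5** If $\sum_k(w_k-w)^2=\infty$, then (14) diverges for some $g\in\mathcal G$. If $\sum_k(qr_k-rq_k)^2=\infty$, then (15) diverges for some $g\in\mathcal G$.

**Proof.** Write $P_g(x^k)=(\hat a^k,\hat y^k,\hat h^k)$ and $h_+:=\max\{h,0\}$. For $|y|,|h|\le1$ we have $P_g(0,y,h)=(0,y,h_+)$. By nonexpansivity,

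$$\|P_g(x^k)-(0,y^k,h^k_+)\|\le|a^k|. \tag{18}$$

We first check that, for both iterations and every $g\in\mathcal G$,

$$a^k\to0,\qquad\sum_k(a^k)^2=\infty,\qquad\limsup_kh^k<0,\qquad y^{k+1}=y^k+\alpha_k(\hat y^k-y^k), \tag{19}$$

where $\alpha_k$ has a positive limit.

For (14) this is immediate, because $a^{k+1}=w_k-w$, $h^{k+1}=-1$ and $\alpha_k=1-w_k$.

For (15) we have $\alpha_k=p_k$. With $s_k:=qr_k-rq_k\to0$, estimate (18) gives

$$|a^{k+1}-s_k|\le(1-q_k-r_k)|a^k|,\qquad h^{k+1}\le h^k_++|a^k|-(q_k+r_k).$$

The first inequality implies that $a^k\to0$. It also gives $|s_k|\le|a^{k+1}|+|a^k|$, so $\sum_k(a^k)^2=\infty$. The second then gives $h^{k+1}\le h^k_+-(q+r)/2$ for large $k$. Hence eventually $h^k\le-(q+r)/2$, and (19) is proved.

Now take $g_0\in\mathcal G$ and $0<\eta<1$, and set

$$f(a,y):=\frac{\eta a^2}{2+y},\qquad g:=\max\{g_0-\eta,\ f\}.$$

The function $f$ is convex and $0\le f\le\eta$ on the square. Thus $g\in\mathcal G$ and $|g-g_0|\le\eta$. By uniform continuity of $g_0$, we have $g=f$ whenever $|a|$ is sufficiently small.

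Run the iteration with this $g$. By (18) and (19), $\hat a^k\to0$ and $\hat h^k\to0$. For large $k$, therefore, $K_g$ is described near $P_g(x^k)$ by the constraints $h\ge f(a,y)$ and $|y|\le1$. The optimality conditions for the projection read

$$a^k=\hat a^k\left(1+\frac{2\eta\mu_k}{2+\hat y^k}\right),\qquad\hat y^k=\min\left\{1,\ y^k+\frac{\eta\mu_k(\hat a^k)^2}{(2+\hat y^k)^2}\right\},$$

where the multiplier $\mu_k=\hat h^k-h^k$ is at most $2$ and is bounded away from zero. Hence there is $c>0$ such that, for large $k$,

$$y^{k+1}-y^k\ge c\min\{1-y^k,\ (a^k)^2\}.$$

So $y^k$ is eventually nondecreasing. Since $a^k\to0$ and $\sum_k(a^k)^2=\infty$, its limit is $1$. As $g_0$ and $\eta$ were arbitrary, Lemma 4.4 applies. ■

**Lemma 4.6** If $\sum_k\varepsilon_k=\infty$, then each of (16) and (17) diverges for some $g\in\mathcal G$.

**Proof.** Take $g_0\in\mathcal G$ and $0<\eta<1$. Choose $0<\kappa<1/2$ so small that $g_0\le\eta$ on the triangle

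$$\Delta:=\{(a,y)\mid|y|\le1,\ |a|\le\kappa(1+y)\},$$

and put

$$g(a,y):=\max\{0,\ g_0(a,y)-\eta,\ \eta(|a|-\kappa(1+y))\}.$$

Then $g\in\mathcal G$, $|g-g_0|\le\eta$, and $K_g\cap N=\Delta\times\{0\}$. The point $z:=(2\kappa,1,0)$ is the unique maximizer of the coordinate $a$ on this intersection. By Lemma 4.4, it suffices to show that $z$ is a cluster point of $\{x^k\}$.

For large $k$, both iterations have the form

$$x^{k+1}=u^k+\varepsilon_k\big(P_{Y(2,0)}(x^k)-u^k\big),\qquad u^k=U_k(x^k),$$

where $U_k$ is nonexpansive and fixes every point of $K_g\cap N$. Moreover, (3) gives

$$\|U_k(x)-z\|^2\le\|x-z\|^2-\varphi(x)$$

with a continuous function $\varphi\ge0$ that vanishes only on $K_g\cap N$. For (16), take $\varphi(x)=\|x-P_g(x)\|^2+\|P_g(x)-P_NP_g(x)\|^2$. For (17), take a small positive multiple of $\|x-P_g(x)\|^2+\|x-P_N(x)\|^2$. Consequently $D_k:=\|x^{k+1}-z\|^2-\|x^k-z\|^2$ satisfies

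$$D_k\le-\varphi(x^k)+2\varepsilon_k\langle P_{Y(2,0)}(x^k)-u^k,\ u^k-z\rangle+O(\varepsilon_k^2). \tag{20}$$

The partial sums of $D_k$ are bounded, $\sum_k\varepsilon_k=\infty$, and $D_k\le0$ whenever $\varepsilon_k=0$. Hence there is a subsequence on which $\varepsilon_k>0$ and $\liminf D_k/\varepsilon_k\ge0$. We may assume that $x^k\to\bar x$ along it. By (20), $\varphi(\bar x)=0$. Thus $\bar x=(\bar a,\bar y,0)\in K_g\cap N$, and $u^k\to\bar x$ along the subsequence. Dividing (20) by $\varepsilon_k$ and passing to the limit, we get

$$0\le\langle P_{Y(2,0)}(\bar x)-\bar x,\ \bar x-z\rangle=(2-\bar a)(\bar a-2\kappa).$$

Therefore $\bar a\ge2\kappa$, and $\bar x=z$. ■

## 5 CONVERGENCE WITH VARIABLE WEIGHTS IN THE INCONSISTENT CASE

The convergence theorem follows by transferring Proposition 4.3 to the perturbed weights through Proposition 4.2. Nothing is assumed about the intersection of the sets.

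**Theorem 5.1** Let $C_1,\dots,C_m\subseteq R^n$ be nonempty, closed and convex, and let $I_1,\dots,I_S$ be any strings. Suppose that

$$\sum_kH(\omega^k,\rho^k)^2<\infty\quad\text{for some recurrent sequence }\{\rho^k\}\subseteq W, \tag{21}$$

and that Algorithm 3.1 generates a bounded sequence for at least one starting point. Then $\{\rho^k\}$ has a bounded recurrent orbit $\{z^k\}$ such that, for every starting point $x^0$, the limit

$$u=\lim_{k\to\infty}(x^k-z^k)$$

exists, and $\{z^k+u\}$ is again an orbit of $\{\rho^k\}$. If $\{\rho^k\}$ has period $B$, then $\{z^k\}$ can be chosen with period $B$.

**Proof.** By Proposition 4.2 the orbits of $\{\rho^k\}$ are bounded. Take $\{z^k\}$ and $\{k_j\}$ from Proposition 4.3. Let $\{x^k\}$ be any orbit of $\{\omega^k\}$, and define $z^{K,k}$ as in Proposition 4.2.

For each $K$, the tail $\{\rho^k\}_{k\ge K}$ is recurrent and has a bounded orbit. By Proposition 4.3, the difference of any two of its orbits converges. In particular, $z^{K,k}-z^k$ converges as $k\to\infty$. Hence the set of cluster points of the bounded sequence $x^k-z^k$ has diameter at most $2\sup_{k\ge K}\|x^k-z^{K,k}\|$. By (11), this set is a single point $u$.

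For fixed $k$ we now have $x^{k+k_j}\to z^k+u$ and $\omega^{k+k_j}\to\rho^k$ as $j\to\infty$. Passing to the limit in (5) gives $z^{k+1}+u=A_{\rho^k}(z^k+u)$. ■

**Corollary 5.2** Suppose that (21) holds with $\{\rho^k\}$ of period $B$, and put $T:=A_{\rho^{B-1}}\cdots A_{\rho^0}$. Then the orbits of $\{\omega^k\}$ are bounded if and only if $T$ has a fixed point. In that case, for every orbit, each of the subsequences $\{x^{kB+b}\}_{k\ge0}$, $0\le b<B$, converges, and the limit of $\{x^{kB}\}$ is a fixed point of $T$. In particular, under (1) every bounded orbit converges to a fixed point of $A_\omega$.

**Proof.** A fixed point of $T$ starts a periodic orbit of $\{\rho^k\}$, so Proposition 4.2 gives boundedness. Conversely, by Theorem 5.1, a bounded orbit is asymptotic to the $B$-periodic orbit $\{z^k+u\}$. ■

**Corollary 5.3** Let $\{\omega^k\}$ be a stationary random sequence in $W$. With probability one, the following holds for all sets and strings: if one orbit is bounded, then the difference of any two orbits converges.

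**Proof.** By Poincaré's recurrence theorem [15], almost every point is recurrent for a continuous map of a compact metric space that preserves a probability measure. Applied to the shift on the space of sequences in $W$, this shows that $\{\omega^k\}$ is almost surely recurrent. Now use Theorem 5.1 with $\rho^k=\omega^k$. ■

The boundedness assumption in these results is automatic when all the sets are bounded. We show next that the last assertion of Corollary 5.2 cannot be extended to any other weight sequence.

**Theorem 5.4** For every sequence $\{\omega^k\}\subseteq W$ the following are equivalent.

(i) $\sum_kH(\omega^k,\omega)^2<\infty$ for some $\omega\in W$.

(ii) For every $n$, every finite family of nonempty closed convex sets in $R^n$ and every list of $S$ strings, all bounded orbits converge.

(iii) For every three nonempty compact convex sets in $R^3$ and every list of $S$ strings, each equal to $(1,2)$ or $(3)$, all orbits converge.

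Suppose in addition that at least three of the sequences $\{\omega^k_t\}_{k\ge0}$ do not tend to zero. Let $I_1,\dots,I_S$ be prescribed strings, each containing an index that occurs in no other string. Then (i) is also equivalent to the following.

(iv) For these strings and all nonempty closed convex sets in $R^3$, all bounded orbits converge.

**Proof.** By Corollary 5.2, (i) implies (ii). Clearly (ii) implies (iv). It also implies (iii), since compact sets give bounded orbits.

Assume that (i) fails. We construct counterexamples to (iii) and, under the additional assumptions, to (iv). For (iv), choose in each string an index that occurs in no other, and put $C_i=R^3$ for all remaining indices. Each $T_t$ is then a single projection, onto a set that we may assign freely to the string $I_t$. Strings for which no assignment is mentioned receive $R^3$.

*Case 1: $\{\omega^k\}$ does not converge.* Choose $t$ such that $\{\omega^k_t\}$ diverges, and a vector $c\ne0$. For (iii), let $I_t=(3)$, let all other strings be $(1,2)$, and take $C_1=C_2=\{0\}$ and $C_3=\{c\}$. For (iv), assign $\{c\}$ to $I_t$ and $\{0\}$ to all other strings. In both cases $x^{k+1}=\omega^k_tc$ is bounded and divergent.

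In the remaining cases $\omega^k\to\omega$. Under the assumptions for (iv), $\omega$ has at least three positive components.

*Case 2: $\omega_t=0$ and $\sum_k\omega^k_t=\infty$ for some $t$.* Put $\varepsilon_k:=\omega^k_t$. For (iii), use the strings of Case 1 with $C_1=K_g$, $C_2=N$ and $C_3=Y(2,0)$. This gives (16). For (iv), assign $Y(2,0)$ to $I_t$, and assign $K_g$ and $N$ to two strings with positive limiting weights. This gives (17). Lemma 4.6 supplies a bounded divergent orbit in both cases.

*Case 3: all weights with limit zero are summable.* By (4), there is $t$ with $\omega_t>0$ and $\sum_k(\omega^k_t-\omega_t)^2=\infty$. Here $\omega_t<1$, since otherwise $1-\omega^k_t$ would be summable.

For (iii), put $w_k:=\omega^k_t$ and $w:=\omega_t$. Use the strings of Case 1 with $C_1=K_g$, $C_2=Y(-w,-1)$ and $C_3=Y(1-w,-1)$. This gives (14), and Lemma 4.5 applies.

For (iv), observe that

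$$\sum_{s:\,\omega_s>0}(\omega_s\omega^k_t-\omega_t\omega^k_s)=\omega^k_t-\omega_t+\omega_t\sum_{s:\,\omega_s=0}\omega^k_s .$$

The right-hand side is not square summable in $k$. Hence $\omega_s\omega^k_t-\omega_t\omega^k_s$ is not square summable for some $s\ne t$ with $\omega_s>0$. Put $q_k:=\omega^k_s$ and $r_k:=\omega^k_t$, with limits $q$ and $r$. Assign $Y(-r,-1)$ to $I_s$, $Y(q,-1)$ to $I_t$, and $K_g$ to a third string with positive limiting weight. This gives (15), and Lemma 4.5 applies again. ■

Statement (iv) includes the BIP method and every list of strings that partitions the constraints. The number three in its hypothesis cannot be lowered to two, as the following remark shows.

**Remark 5.5** For the two strings $(1)$ and $(2)$, bounded orbits converge whenever $\omega^k$ tends to a positive vector $\omega$, however slowly. Indeed, the cluster set of a bounded orbit $\{x^k\}$ is compact and invariant under $A_\omega$. By Corollary 5.2 it contains a fixed point $x^*=\omega_1c_1+\omega_2c_2$, where $c_i:=P_i(x^*)$. By (2), $P_i$ maps the whole segment $[c_1,c_2]$ to $c_i$. Hence $z^0:=x^*$ and $z^{k+1}:=\omega^k_1c_1+\omega^k_2c_2$ define an orbit that tends to $x^*$. The nonincreasing sequence $\|x^k-z^k\|$ has a subsequence tending to zero, so $x^k\to x^*$.

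Finally, without (21) even the difference of two bounded orbits can diverge.

**Example 5.6** Write the points of $R^4$ as $(a,y,h)$ with $y\in R^2$. Let $D$ be the closed unit disc, let $e(\tau):=(\cos\tau,\sin\tau)$, and set

$$C_1:=\operatorname{conv}\{(\tau,\pm e(\tau),\tau^2)\mid0\le\tau\le1\},$$

$$C_2:=\{-5\}\times D\times\{-1\},\qquad C_3:=\{10\}\times D\times\{-1\}.$$

For $\tau\in[0,1]$ put $a(\tau):=3\tau+2\tau^3$ and $w(\tau):=(5+a(\tau))/15\in[1/3,2/3]$. Give the string $(3)$ the weight $w(\tau)$ and the string $(1,2)$ the weight $1-w(\tau)$. One step sends a point $x=(a,y,h)$ with $y\in D$ to

$$\big(a(\tau),\ w(\tau)y+(1-w(\tau))\hat y,\ -1\big),$$

where $\hat y$ is the middle component of $P_1(x)$.

Let $J_\tau$ be the segment $[-e(\tau),e(\tau)]$. The half-space $2\tau a-h\le\tau^2$ contains $C_1$, and its boundary meets $C_1$ exactly in $\{\tau\}\times J_\tau\times\{\tau^2\}$. The projection of $(a(\tau),y,-1)$ onto this half-space is $(\tau,y,\tau^2)$, at a distance independent of $y$. Hence the squared distance from $(a(\tau),y,-1)$ to $C_1$ is minimal exactly for $y\in J_\tau$. It is a convex function of $y$ with gradient $2(y-\hat y)$, so $\hat y=y$ if and only if $y\in J_\tau$. This has two consequences.

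(a) A step from $(a(\tau),y,-1)$, with any weights, does not increase the distance from $y$ to any point of $J_\tau$.

(b) If $\tau$ is kept constant, the middle component converges to a point of $J_\tau$, by Corollary 5.2.

Let $\tau_0=0,\tau_1,\tau_2,\dots$ move back and forth across $[0,1]$, using $48\cdot2^i$ equal steps in the $i$-th crossing, $i\ge1$. The numbers $\phi_j:=|\tau_{j+1}-\tau_j|$ satisfy $\sum_j\phi_j^2=1/48$.

Start at $(0,e(0),-1)$, and use the parameter $\tau_j$ throughout a finite stage $j$. Let $y_j$ be the middle component after the first step of stage $j+1$. By (a) and (b), we can make stage $j$ so long that $y_j$ is within $\phi_j$ of $J_{\tau_j}$. Then (a) gives

$$\begin{aligned}\|y_{j+1}-e(\tau_{j+1})\|^2&\le\|y_j-e(\tau_{j+1})\|^2\\&=\|y_j-e(\tau_j)\|^2+2\langle y_j,e(\tau_j)-e(\tau_{j+1})\rangle\\&\le\|y_j-e(\tau_j)\|^2+3\phi_j^2 .\end{aligned}$$

Since $y_0=e(0)$, we have $\|y_j-e(\tau_j)\|\le1/4$ for all $j$. As $\|e(0)-e(1)\|>1/2$, the sequence $\{y_j\}$ diverges. By (a), the orbit starting at $(0,0,-1)$ keeps its middle component equal to zero. The difference of the two orbits therefore diverges, although the sets are compact, the weights lie in $[1/3,2/3]$, and $\omega^{k+1}-\omega^k\to0$.
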